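# Rangesum Histograms by Rounding at the Knots

Claude

*Autonomous unpublished manuscript*

## Abstract

A *rangesum query* asks for the sum of the entries of an array in an interval. A *rangesum histogram* answers such queries approximately from a piecewise-constant array with few buckets, and is judged by its mean square error over all intervals. Muthukrishnan and Strauss showed that, for an array of length $N$, a $B$-bucket histogram with error within the factor $1+\epsilon$ of optimal can be found in time $O(B^3N^4/\epsilon^2)$.

We give a short proof of this theorem, with the better bound of $O(BN^4/\epsilon)$ arithmetic operations for $0<\epsilon\le1$. The algorithm is two runs of one classical dynamic program, and the analysis is one use of the Pythagorean theorem. Further runs give the bound $O(BN^3(\log N+1/\epsilon))$.

We also give a short, self-contained proof of their dynamic result. For integer arrays of polynomially bounded size, under additive updates chosen independently of the algorithm's random bits, it maintains a $(2B-1)$-bucket histogram that is within $1+\epsilon$ of the best $B$-bucket histogram with high probability. Its space and its time per operation are $(B\log(N)/\epsilon)^{O(1)}$.

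## 1 Introduction

A *$B$-bucket histogram* $\mathbf H$ is an array on $[0,N)$ that is constant on each of at most $B$ intervals partitioning $[0,N)$. Database systems keep a histogram in place of a signal $\mathbf A$ and estimate the rangesum $\mathbf A[\ell,r)=\sum_{\ell\le i<r}\mathbf A[i]$ by $\mathbf H[\ell,r)$. The *rangesum error* of $\mathbf H$ is
$$\operatorname{err}(\mathbf H)=\sum_{0\le \ell<r\le N}\bigl(\mathbf A[\ell,r)-\mathbf H[\ell,r)\bigr)^2 .$$
An *$(\alpha,\beta)$-approximation* is a histogram with at most $\alpha B$ buckets whose error is at most $\beta$ times that of the best $B$-bucket histogram.

For point queries the error is a sum over buckets, and dynamic programming finds the optimum [4, 15]. For rangesum queries, a query that spans several buckets couples their errors. Muthukrishnan and Strauss [16] gave the first general approximation algorithms, in two settings.

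- *Offline.* The signal is given in full. The central result, Theorem 3.3 of [16], is a $(1,1+\epsilon)$-approximation, the only one there that keeps to $B$ buckets. Its dynamic program tracks an accumulated suffix error. The proof splits the cost of a bucket into six terms, bounds suffix, prefix and whole-bucket errors, and controls the build-up of quantization error by induction. The algorithm also has to guess the optimal error.

- *Dynamic maintenance.* The signal changes by additive updates. Theorem 4.1 of [16] maintains a $(2,1+\epsilon)$-approximation. Its proof adapts the robust histograms of [11, 13], builds range-summable Gaussian variables, and shows that boundaries can be moved onto a sparse set.

It is observed in [16] that the $B$-bucket problem amounts to fitting a continuous piecewise-linear function to the prefix sums, although their $(1,1+\epsilon)$ algorithm does not take that route. The fitting problem has its own literature. Bellman and Roth [5] gave a dynamic program for the case in which the values at the knots come from a finite set; see also [18], and [6] for fits that interpolate the data. Troeng and Fält [19] solve the unrestricted problem exactly, without a proven polynomial time bound. Aronov et al. [2] give approximation schemes for the geometric problem of fitting a polyline to points in the plane. The plan of estimating the scale of the error, rounding, and then running a dynamic program appears in the work of Guha and Harb [12] on wavelet synopses.

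Our results are as follows. Throughout, $0<\epsilon\le 1$, and time counts arithmetic operations.

1. *For every real signal, a $(1,1+\epsilon)$-approximation can be found deterministically in time $O(BN^4/\epsilon)$* (Theorem 3.3). This is the main result. Its whole proof is Lemma 2.1 and Section 3.2.

2. *For integer signals with $\|\mathbf A\|_1\le N^{O(1)}$, a $(2,1+\epsilon)$-approximation can be maintained in space and time $(B\log(N)/\epsilon)^{O(1)}$* (Theorem 4.1). As in [16], the data structure is randomized. Each query succeeds with high probability, provided the updates do not depend on the random bits.

The remaining three theorems of [16] follow along the way, and we keep their numbering. No lemma is quoted from elsewhere.

The idea for the first result is to measure the value at each knot *relative to the data*. If the best fit has square error $\delta^2$, each of these offsets lies in $[-\delta,\delta]$. Moving each offset by at most $\eta$ costs at most $(N+1)\eta^2$, because the optimal residual is orthogonal to the change. This one inequality is used twice. Rounding every offset to zero gives an estimate of $\delta$, and rounding to a grid at that scale gives the theorem.

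For the second result, we use a basis in which both updates and candidate solutions are sparse. We estimate the coefficients by hashing and fit the estimate as though it were the data. One Cauchy–Schwarz inequality shows that this suffices. The tools are known. The basis is a discrete form of Alpert's multiwavelets [1]. The sketch is CountSketch [7] with bit tests as in [9, 11]. Sketching in a wavelet basis is the approach of [8], and wavelets are used to build histograms in [13].

## 2 Preliminary Definitions

Put $n=N+1$. The *prefix array* of $\mathbf A$ is $\mathbf P[j]=\sum_{i<j}\mathbf A[i]$, for $0\le j\le N$. For an array $\mathbf F$ on $[0,N]$, put $\Delta\mathbf F[i]=\mathbf F[i+1]-\mathbf F[i]$. The norm $\|\cdot\|$ is Euclidean, and "linear" means of the form $ai+b$.

The expected error used in [16] is a fixed multiple of $\operatorname{err}$. If query endpoints are confined to $[0,N)$, the last entry of $\mathbf A$ is never queried and may simply be dropped.

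A *$B$-spline* here means an array on $[0,N]$ with integer *knots* $0=t_0<\dots<t_k=N$, $k\le B$, that is linear on each closed interval $[t_{j-1},t_j]$. It is determined by its knots and its values there. Clearly $\mathbf F$ is a $B$-spline if and only if $\Delta\mathbf F$ is a $B$-bucket histogram.

A *$B$-piece array* is linear on each of at most $B$ disjoint intervals covering $[0,N]$. An array $\mathbf F$ is of this kind if and only if $\Delta\mathbf F$ is an *alternating histogram*, that is, one with at most $B$ possibly empty buckets separated by buckets of size one. An alternating histogram has at most $2B-1$ buckets, and every $B$-bucket histogram is alternating.

The following reduction is from [16].

**Lemma 2.1.** *Let $\mathcal F$ be the class of $B$-splines or the class of $B$-piece arrays. If $\mathbf F\in\mathcal F$ minimizes $\|\mathbf P-\mathbf F\|^2$ over $\mathcal F$ to within the factor $\beta$, then $\Delta\mathbf F$ minimizes $\operatorname{err}$ over $\Delta\mathcal F$ to within the factor $\beta$.*

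**Proof:** For any array $\mathbf F$, put $X=\mathbf P-\mathbf F$. The error of $\Delta\mathbf F$ on the query $[\ell,r)$ is $X[r]-X[\ell]$, so
$$\operatorname{err}(\Delta\mathbf F)=\sum_{\ell<r}(X[r]-X[\ell])^2=n\sum_iX[i]^2-\Bigl(\sum_iX[i]\Bigr)^2=n\min_{c\in\mathbb R}\|\mathbf P-(\mathbf F+c)\|^2 .$$
Thus $\operatorname{err}(\Delta\mathbf F)\le n\|\mathbf P-\mathbf F\|^2$. Since $\mathcal F$ is closed under adding constants, the two sides have the same minimum over $\mathcal F$. ∎

The *moments* of an array $\mathbf S$ on an interval are the sums of $\mathbf S[i]$, $i\mathbf S[i]$ and $\mathbf S[i]^2$ over that interval. From them one computes, in constant time, the square error of any given line on the interval, and also the best line. After $O(N)$ preprocessing, the moments of $\mathbf P$ on any interval are available in constant time.

## 3 Offline Algorithms

Section 3.1 contains the algorithms of [16] that use $2B-1$ buckets. They are not new, but Section 4 needs them, so we include proofs. Section 3.2 proves the main result and does not depend on Section 3.1.

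### 3.1 A $(2,1)$-Approximation

For an array $\mathbf S$ on $[0,N]$, let $c(i,j)$ be the square error of the best line on $[i,j)$, with $c(i,i)=0$. This cost cannot decrease when the interval grows. Let $\operatorname{opt}(\mathbf S)$ be the least square distance from $\mathbf S$ to a $B$-piece array. It equals the least total cost of a partition of $[0,n)$ into $B$ possibly empty intervals.

**Theorem 3.1.** *An optimal alternating histogram, and hence a $(2,1)$-approximation, can be found in time $O(BN^2)$.*

**Proof:** Take $\mathbf S=\mathbf P$. The least cost of covering $[0,j)$ by $k$ intervals satisfies $E(k,j)=\min_{i\le j}\{E(k-1,i)+c(i,j)\}$. Compute $E(B,n)$ and apply Lemma 2.1. ∎

To go faster, one indexes the table by error rather than by position, as in [16] and, in a related form, [14].

**Lemma 3.1.** *Given $U\ge0$ and $0<\gamma\le1$, there is an algorithm that makes $O(B^3\log(N)/\gamma^2)$ evaluations of $c$ and, if $\operatorname{opt}(\mathbf S)\le U$, returns a $B$-piece array $\mathbf F$ with $\|\mathbf S-\mathbf F\|^2\le\operatorname{opt}(\mathbf S)+\gamma U$.*

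**Proof:** Put $u=\gamma U/B$ and $Q=\lceil B/\gamma\rceil+B$. For $0\le q\le Q$, put $f(0,q)=0$ and
$$f(k,q)=\max_{0\le p\le q}\ \max\{\,j\le n:\ c(f(k-1,q-p),\,j)\le pu\,\}.$$
The inner maximum is a binary search, so the table takes $O(BQ^2\log N)$ evaluations. Backtracking partitions $[0,f(k,q))$ into $k$ intervals of total cost at most $qu$. Return the fit given by the least $q$ with $f(B,q)=n$, or fail if there is no such $q$.

Let $0=j_0\le\dots\le j_B=n$ be an optimal partition. Put $p_k=\lceil c(j_{k-1},j_k)/u\rceil$, or $p_k=0$ if $U=0$. Then $\sum_kp_k\le Q$ and $u\sum_kp_k\le\operatorname{opt}(\mathbf S)+\gamma U$. It suffices to show that $f(k,p_1+\dots+p_k)\ge j_k$ for all $k$. By induction, $i=f(k-1,p_1+\dots+p_{k-1})\ge j_{k-1}$. Either $i\ge j_k$ already, or $c(i,j_k)\le c(j_{k-1},j_k)\le p_ku$. In both cases the choice $p=p_k$ reaches $j_k$. ∎

**Lemma 3.2.** *Let $\mathbf A$ be an integer signal with $\|\mathbf A\|_1\le N^{O(1)}$. There is a fixed list $\mathcal U$ of $O(\log N)$ numbers, one of which satisfies $\operatorname{opt}(\mathbf P)\le U\le2\operatorname{opt}(\mathbf P)$.*

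**Proof:** If $\operatorname{opt}(\mathbf P)>0$, some piece of an optimal fit contains three consecutive points at which $\mathbf P$ has a nonzero second difference. The residual has the same second difference, which is an integer. By Cauchy–Schwarz against $(1,-2,1)$, we get $\operatorname{opt}(\mathbf P)\ge1/6$. Also $\operatorname{opt}(\mathbf P)\le\|\mathbf P\|^2\le N^{O(1)}$. Let $\mathcal U$ consist of $0$ and the powers of $2$ from $1/4$ to $N^{O(1)}$. ∎

Run Lemma 3.1 on $\mathbf P$ with $\gamma=\epsilon/2$ for each $U\in\mathcal U$, and keep the best fit. By Lemma 2.1, this gives:

**Theorem 3.2.** *For integer signals with $\|\mathbf A\|_1\le N^{O(1)}$, a $(2,1+\epsilon)$-approximation can be found in time $O(N+B^3\log^2(N)/\epsilon^2)$.*

### 3.2 A $(1,1+\epsilon)$-Approximation

Let $\mathbf G$ be a $B$-spline closest to $\mathbf P$. One exists, since there are finitely many knot sets and the splines with given knots form a linear space. Put $\delta=\|\mathbf P-\mathbf G\|$.

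The *offset* of a spline $\mathbf F$ at a knot $t$ is $\mathbf F[t]-\mathbf P[t]$. For a finite nonempty set $Z\subset\mathbb R$, let $\mathbf F_Z$ be a closest spline to $\mathbf P$ among the $B$-splines whose offsets all lie in $Z$. It is found by the dynamic program of Bellman and Roth [5].

**Lemma 3.3.** *The spline $\mathbf F_Z$ can be found in time $O(BN^2|Z|^2)$.*

**Proof:** Let $D(k,t,z)$ be the least square error on $[0,t]$ of a spline with $k$ segments, with all offsets in $Z$, and with offset $z$ at its last knot $t$. Then $D(0,0,z)=z^2$, $D(0,t,z)=\infty$ for $t>0$, and
$$D(k,t,z)=\min_{t'<t,\ z'\in Z}\Bigl\{D(k-1,t',z')+\sum_{t'<i\le t}(\mathbf P[i]-\lambda(i))^2\Bigr\},$$
where $\lambda$ is the line through $(t',\mathbf P[t']+z')$ and $(t,\mathbf P[t]+z)$. The sum takes constant time using moments. There are $O(BN|Z|)$ entries, each a minimum of $O(N|Z|)$ terms. Backtrack from the least $D(k,N,z)$ with $k\le B$ and $z\in Z$. ∎

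**Lemma 3.4.** *If every point of $[-\delta,\delta]$ is within $\eta$ of $Z$, then $\|\mathbf P-\mathbf F_Z\|^2\le\delta^2+n\eta^2$.*

**Proof:** Each offset of $\mathbf G$ is an entry of $\mathbf G-\mathbf P$, so it lies in $[-\delta,\delta]$. Round each offset to a nearest element of $Z$, keeping the knots, and call the resulting spline $\mathbf F$. The array $\mathbf G-\mathbf F$ is at most $\eta$ in absolute value at the knots and is linear between them. Hence $\|\mathbf G-\mathbf F\|^2\le n\eta^2$.

By optimality, $\mathbf G$ is the orthogonal projection of $\mathbf P$ onto the space of splines with its knots. That space contains $\mathbf F$. Therefore
$$\|\mathbf P-\mathbf F_Z\|^2\le\|\mathbf P-\mathbf F\|^2=\|\mathbf P-\mathbf G\|^2+\|\mathbf G-\mathbf F\|^2\le\delta^2+n\eta^2. \qquad ∎$$

**Theorem 3.3.** *For any real signal of length $N$, any $B$ and any $0<\epsilon\le1$, a $(1,1+\epsilon)$-approximation can be found deterministically in time $O(BN^4/\epsilon)$.*

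**Proof:** First run Lemma 3.3 with $Z=\{0\}$, and let $U$ be the resulting square error. Lemma 3.4 with $\eta=\delta$ gives
$$\delta^2\le U\le(n+1)\delta^2 .$$
Now put $m=\lceil(n+1)/\sqrt\epsilon\,\rceil$ and run Lemma 3.3 again, with
$$Z=\{\,j\sqrt U/m:\ j=-m,\dots,m\,\}.$$
Since $\delta\le\sqrt U$, Lemma 3.4 applies with $\eta=\sqrt U/m$, and
$$\|\mathbf P-\mathbf F_Z\|^2\le\delta^2+\frac{nU}{m^2}\le(1+\epsilon)\delta^2 .$$
Output $\Delta\mathbf F_Z$, which is a $(1,1+\epsilon)$-approximation by Lemma 2.1. The time is $O(BN^2m^2)=O(BN^4/\epsilon)$. ∎

Exact square roots are not needed. Any number between $\sqrt U$ and $2\sqrt U$ may replace $\sqrt U$ in the grid, since the rounding error is only half the spacing.

The same lemmas also give a lower exponent. Given any $U\ge\delta^2$, the grid with $m=\lceil\sqrt{n/\gamma}\,\rceil$ yields square error at most $\delta^2+\gamma U$ in time $O(BN^3/\gamma)$, for $0<\gamma\le1$. Start from $U\le(n+1)\delta^2$ and do this $\lceil\log_2(n+1)\rceil$ times with $\gamma=1/2$, each time replacing $U$ by the error obtained. Then $\delta^2\le U\le3\delta^2$. A last run with $\gamma=\epsilon/3$ gives a $(1,1+\epsilon)$-approximation in total time $O(BN^3(\log N+1/\epsilon))$.

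## 4 Dynamic Maintenance

The signal now starts at zero and receives updates of the form "add $v$ to $\mathbf A[j]$," where $v$ is an integer of either sign. As in [16], we assume that $\|\mathbf A\|_1\le N^{O(1)}$ throughout. By Lemma 2.1, a query must find a $B$-piece array that is nearly closest to $\mathbf P$. Put $s=2B\lceil\log_2n\rceil$.

**Lemma 4.1.** *There is an orthonormal basis for the arrays on $[0,N]$ such that:*

- *every $B$-piece array has at most $s$ nonzero coefficients;*
- *every basis vector is a $4$-piece array, computable from its index in time $O(\log N)$;*
- *an update to $\mathbf A$ changes $O(\log N)$ coefficients of $\mathbf P$, by amounts computable in time $O(\log N)$.*

**Proof:** Halve $[0,N]$ recursively, as evenly as possible, down to single points. For a node $I$ of this tree, let $V_I$ be the space of arrays that are linear on $I$ and zero elsewhere. If $I$ has children $I'$ and $I''$, let $W_I$ be the orthogonal complement of $V_I$ in $V_{I'}\oplus V_{I''}$. It has dimension at most $2$.

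By induction on the tree, the whole space is the orthogonal sum of $V_{[0,N]}$ and all the $W_I$. Choose an orthonormal basis of each summand by Gram–Schmidt, which takes constant time per summand using the formulas for $\sum i$ and $\sum i^2$. Index the vectors of $W_I$ by the split point of $I$ and one further bit, using the point $0$ for $V_{[0,N]}$. This gives indices below $2n$. Each basis vector has at most four pieces.

An array that is linear on $I$ is orthogonal to $W_I$. A $B$-piece array has at most $B-1$ breaks, and each break is straddled by at most $\lceil\log_2n\rceil$ nodes. So it has at most $2+2(B-1)\lceil\log_2n\rceil\le s$ nonzero coefficients.

An update adds to $\mathbf P$ the array that is $0$ on $[0,j]$ and $v$ on $(j,N]$. This array has one break. Its nonzero coefficients lie along one path from the root, and each takes constant time to compute. ∎

The next lemma is standard [7, 9]. We prove it for completeness.

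**Lemma 4.2.** *For $d\ge2$ and $k\ge1$, there is a randomized linear sketch of $x\in\mathbb R^d$ with $O(k\log^3d)$ counters and time $O(\log^2d)$ per coordinate update. From it one computes, in time $O(k\log^3d)$, a vector $\hat x$ with at most $K=O(k\log^2d)$ nonzero entries. For any fixed $x$, and any fixed $g$ with at most $k$ nonzero entries,*
$$\|x-\hat x\|_\infty\le\tau:=\|x-g\|/\sqrt k$$
*with probability at least $1-d^{-C}$, where $C$ is any chosen constant.*

**Proof:** Write indices with $L=\lceil\log_2d\rceil$ bits, and let $w$ be the least power of $2$ that is at least $64kL$. A *row* of the sketch hashes the indices into $w$ cells by a pairwise independent function. Independently, it gives them pairwise independent random signs $\sigma(b)$. Each cell keeps the total of $\sigma(b)x_b$ over its indices $b$. For each bit position $j$ and each $\beta\in\{0,1\}$, it also keeps the subtotal over the indices whose $j$th bit is $\beta$. A cell *spells* the index whose $j$th bit is the $\beta$ with the larger subtotal in absolute value, ties being broken arbitrarily.

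Call a row *good* for an index $a$ if, in each of the $2L+1$ counters of the cell of $a$, the other indices together contribute at most $\tau/2$ in absolute value. The probability that another index from the support of $g$ lands in this cell is at most $k/w$. The contribution of the other indices outside that support to any one counter has second moment at most $\|x-g\|^2/w=k\tau^2/w$. So it exceeds $\tau/2$ in absolute value with probability at most $4k/w$. The row is therefore good with probability at least $1-(8L+5)k/w>3/4$.

In a good row, $\sigma(a)$ times the cell total is within $\tau/2$ of $x_a$. If $|x_a|>\tau$, the cell also spells $a$, since the subtotals containing $a$ exceed $\tau/2$ in absolute value and the others do not.

Keep $R=O(\log d)$ independent rows. By the Chernoff and union bounds, with the stated probability every index has a majority of good rows. For each of the at most $K=wR$ valid indices $a$ spelled by some cell, let $\hat x_a$ be the median of its $R$ estimates. Set the other entries to zero. Then spelled indices have error at most $\tau/2$, and all others have $|x_a|\le\tau$. ∎

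From now on, let $\mathbf G$ be a closest $B$-piece array to $\mathbf P$, and put
$$\delta=\|\mathbf P-\mathbf G\|,\qquad k=\lceil512s/\epsilon^2\rceil,\qquad\tau=\delta/\sqrt k .$$
The next lemma says that coefficientwise accuracy $\tau$ is enough to compare candidate fits. Its proof resembles the usual derivation of sparse recovery bounds from CountSketch (see [10, 17]).

**Lemma 4.3.** *Suppose that every coefficient of $\mathbf P-\hat{\mathbf P}$ is at most $\tau$ in absolute value. If a $B$-piece array $\mathbf F$ satisfies $\|\hat{\mathbf P}-\mathbf F\|^2\le\|\hat{\mathbf P}-\mathbf G\|^2+\epsilon\delta^2/2$, then $\|\mathbf P-\mathbf F\|^2\le(1+\epsilon)\delta^2$.*

**Proof:** Put $e=\|\mathbf P-\mathbf F\|$, so that $e\ge\delta$. Expanding the squares gives
$$e^2-\delta^2=\|\hat{\mathbf P}-\mathbf F\|^2-\|\hat{\mathbf P}-\mathbf G\|^2+2\langle\mathbf P-\hat{\mathbf P},\,\mathbf G-\mathbf F\rangle .$$
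The array $\mathbf G-\mathbf F$ has at most $2s$ nonzero coefficients, and its norm is at most $\delta+e\le2e$. By Cauchy–Schwarz on those coefficients, the inner product is at most $\tau\sqrt{2s}\cdot2e\le\epsilon\delta e/8\le\epsilon e^2/8$. Thus $(1-\epsilon/4)e^2\le(1+\epsilon/2)\delta^2$. Finally, $1+\epsilon/2\le(1+\epsilon)(1-\epsilon/4)$ for $\epsilon\le1$. ∎

**Theorem 4.1.** *Fix $N$, $B$ and $0<\epsilon\le1$. There is a randomized data structure for integer signals with $\|\mathbf A\|_1\le N^{O(1)}$, under additive updates chosen independently of its random bits, that uses space $(B\log(N)/\epsilon)^{O(1)}$ and the same time per update and per query. A query returns an alternating histogram with at most $2B-1$ buckets. With probability at least $1-N^{-C}$, for any chosen constant $C$, its error is at most $1+\epsilon$ times that of the best alternating histogram. In particular, it is a $(2,1+\epsilon)$-approximation.*

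**Proof:** Let $x$ and $g$ be the coefficient vectors of $\mathbf P$ and $\mathbf G$, with zeros at unused indices. Maintain the sketch of Lemma 4.2 for $x$, with $d=2n$. By Lemma 4.1, an update takes time $O(\log^3N)$.

At a query, compute $\hat x$, discard any entries at unused indices, and let $\hat{\mathbf P}$ be the array with these coefficients. Since $g$ has at most $s\le k$ nonzero entries and $\|x-g\|=\delta$, we have $\|x-\hat x\|_\infty\le\tau$ with the stated probability. Assume this holds.

The array $\hat{\mathbf P}$ is a combination of at most $K$ basis vectors, so it has at most $3K+1$ linear pieces. Its moments on any interval can thus be computed in time polynomial in $K$.

The vector $\hat x-g$ has at most $K+s\le2K$ nonzero entries, each within $\tau$ of the corresponding entry of $x-g$. Hence $\|\hat{\mathbf P}-\mathbf G\|\le\delta+\tau\sqrt{2K}$, and so
$$\operatorname{opt}(\hat{\mathbf P})\le\|\hat{\mathbf P}-\mathbf G\|^2\le\kappa\delta^2,\qquad\text{where }\kappa=9K/k=O(\log^2N).$$

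For each $U$ in the list $\mathcal U$ of Lemma 3.2, run Lemma 3.1 on $\hat{\mathbf P}$ with the bound $\kappa U$ and with $\gamma=\epsilon/(4\kappa)$. Let $\mathbf F$ be the result closest to $\hat{\mathbf P}$. One of the runs has $\delta^2\le U\le2\delta^2$, so
$$\|\hat{\mathbf P}-\mathbf F\|^2\le\|\hat{\mathbf P}-\mathbf G\|^2+\epsilon\delta^2/2 .$$
Output $\Delta\mathbf F$. The error bound follows from Lemmas 4.3 and 2.1. Every step is polynomial in $B$, $\log N$ and $1/\epsilon$. ∎

The bounds also hold when counted in bits. Without normalization, Gram–Schmidt gives integer basis vectors $u_a$ with entries of size $N^{O(1)}$. Let $\rho_a$ be the power of $2$ in $[\|u_a\|,2\|u_a\|)$, and sketch $y_a=\langle\mathbf P,u_a\rangle/\rho_a$ instead of $x_a$. The counters then have $O(\log N)$ bits. Here $y_a=\theta_ax_a$ with $1/2<\theta_a\le1$. Lemma 4.2, applied with $4k$ in place of $k$ and with the vector $(\theta_ag_a)$, estimates $y$ to within $\tau/2$, and hence $x$ to within $\tau$. The resulting array $\hat{\mathbf P}=\sum_a\hat y_a\rho_au_a/\|u_a\|^2$ is rational, and a query handles only numbers of $(B\log(N)/\epsilon)^{O(1)}$ bits.

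Feeding the entries of a signal to this data structure one at a time gives the last theorem of [16].

**Theorem 4.2.** *For integer signals with $\|\mathbf A\|_1\le N^{O(1)}$, a randomized algorithm finds a $(2,1+\epsilon)$-approximation with high probability, in time $N(B\log(N)/\epsilon)^{O(1)}$ and space $(B\log(N)/\epsilon)^{O(1)}$.*

## 5 Conclusions

In the prefix domain, the dependence between the buckets on the two sides of a boundary passes through one number, the offset at the knot. That number is bounded by the optimal error, and rounding it has only a second-order cost. These two facts prove the $(1,1+\epsilon)$ theorem. In the dynamic setting, two candidate fits differ in few coefficients, so coefficientwise estimates suffice to choose between them.

Our arguments do not give an exact polynomial-time algorithm with $B$ buckets, nor a dynamic algorithm that keeps to $B$ buckets. They also do not address arbitrary query distributions, a question raised in [16].

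## References

[1] B. Alpert. A class of bases in $L^2$ for the sparse representation of integral operators. SIAM J. Math. Anal. 24(1): 246–262 (1993).

[2] B. Aronov, T. Asano, N. Katoh, K. Mehlhorn, and T. Tokuyama. Polyline fitting of planar points under min-sum criteria. Int. J. Comput. Geom. Appl. 16 (2006).

[3] A. Gilbert, Y. Kotidis, S. Muthukrishnan, and M. Strauss. Optimal and approximate computation of summary statistics for range aggregates. PODS 2001, 227–236. (Pseudopolynomial algorithms preceding [16].)

[4] R. Bellman. On the approximation of curves by line segments using dynamic programming. Commun. ACM 4(6): 284 (1961).

[5] R. Bellman and R. Roth. Curve fitting by segmented straight lines. J. Amer. Statist. Assoc. 64(327): 1079–1084 (1969).

[6] E. Camponogara and L. F. Nazari. Models and algorithms for optimal piecewise-linear function approximation. Math. Probl. Eng. (2015).

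[7] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. ICALP 2002.

[8] G. Cormode, M. Garofalakis, and D. Sacharidis. Fast approximate wavelet tracking on streams. EDBT 2006, 4–22.

[9] G. Cormode and S. Muthukrishnan. What's hot and what's not: tracking most frequent items dynamically. PODS 2003.

[10] G. Cormode and S. Muthukrishnan. Combinatorial algorithms for compressed sensing. SIROCCO 2006.

[11] A. Gilbert, S. Guha, P. Indyk, Y. Kotidis, S. Muthukrishnan, and M. Strauss. Fast, small-space algorithms for approximate histogram maintenance. STOC 2002.

[12] S. Guha and B. Harb. Approximation algorithms for wavelet transform coding of data streams. arXiv:cs/0604097.

[13] S. Guha, P. Indyk, S. Muthukrishnan, and M. Strauss. Histogramming data streams with fast per-item processing. ICALP 2002.

[14] S. Guha, N. Koudas, and K. Shim. Data-streams and histograms. STOC 2001, 471–475.

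[15] H. V. Jagadish, N. Koudas, S. Muthukrishnan, V. Poosala, K. Sevcik, and T. Suel. Optimal histograms with quality guarantees. VLDB 1998, 275–286.

[16] S. Muthukrishnan and M. Strauss. Rangesum histograms. SODA 2003.

[17] E. Price and D. Woodruff. $(1+\epsilon)$-approximate sparse recovery. FOCS 2011. arXiv:1110.4414.

[18] V. Runge, M. Pascucci, and N. Deschamps de Boishebert. Change-in-slope optimal partitioning algorithm in a finite-size parameter space. arXiv:2012.11573.

[19] O. Troeng and M. Fält. A refined algorithm for curve fitting by segmented straight lines. arXiv:1806.11041.
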